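# Vertex Classification under Many Linkage Reversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linkage reversion exchanges edges and non-edges inside an unknown set of vertices. Each reversion can double the model dimension of a stochastic blockmodel. We study how many reversions vertex classification can survive, for a fixed number of distinguishable blocks whose edge probabilities are all of order $d/n$ and at most a constant below $1/2$. Against $k\ge2$ adversarial reversions, the minimax leave-one-out error is of order $k/n+e^{-\Theta(d)}$. A sparse representation classifier over the binary field attains this rate in polynomial time for $k\le cn/d$, given only a constant-factor estimate of $d$. At polynomial sparsity this range has the best possible exponent, assuming that low-noise learning parity with noise is hard. For reversions on uniformly random sets and vanishing edge density, we prove an unconditional sharp threshold at $n-k=\sqrt{n\bar d\log_2(n/\bar d)}$, where $\bar d$ is the mean degree. Before the threshold the graph can be recovered exactly, and after it no classifier asymptotically beats chance.

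**Index Terms:** vertex classification, robustness, linkage reversion, sparse representation, stochastic blockmodel, sharp threshold, learning parity with noise.

## 1 Introduction

In a network of neurons, documents or people, objects of the same kind tend to connect in the same way. Vertex classification uses this regularity to infer the label of one vertex from the graph and the labels of the others. Recorded graphs contain errors, and a single fault can affect many pairs of vertices at once.

Chen, Shen, Vogelstein and Priebe [1] modeled one such fault by *linkage reversion*, in which all connections inside a set of vertices are reversed. They observed that a reversion changes the model dimension and thereby harms classifiers built on adjacency spectral embedding. They proposed the sparse representation classifier (SRC) as an alternative that needs no dimension.

One reversion leaves a blockmodel with twice as many blocks. After $k$ reversions there can be $2^k$ times as many, so the blockmodel description is of no use once $k$ passes $\log_2 n$. We ask how many reversions it takes to destroy the labels, and how many it takes to hide them from an efficient algorithm.

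We answer both questions for the blockmodels of Definition 1, in which degrees are of order $d$.

1. Against $k\ge2$ adversarial reversions, the minimax error is of order $k/n+e^{-\Theta(d)}$ (Theorem 2).
2. A polynomial-time classifier attains this rate for $k\le cn/d$ (Theorem 1). It needs $d$ up to a constant factor, and neither $k$ nor the model dimension.
3. If the edge density is $n^{-\alpha}$ with $0<\alpha<1$, and low-noise learning parity with noise is hard, then no polynomial-time classifier asymptotically beats chance at $k\ge n^{1+\epsilon}/d$ (Theorem 3).
4. If the sets are uniformly random and the density vanishes, then reversions cost nothing statistically until a sharp threshold just short of $k=n$. Beyond it they erase all information (Theorem 4).

Like SRC, our classifier represents an adjacency column by a few other columns. However, it does the arithmetic modulo two, and it classifies from the residual of the representation.

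Section 2 sets out the framework and earlier work, and Section 3 describes the contamination. Section 4 presents the classifier and its guarantee. Section 5 gives the statistical and computational limits, and Section 6 discusses what remains open. The proofs are in the Appendix.

## 2 Background and Framework

### 2.1 Vertex Classification in the Stochastic Blockmodel

We identify a simple graph on $[n]$ with its symmetric, hollow adjacency matrix, and write $|A|$ for its number of edges. Sums, products and ranks of binary matrices are over $\mathbb F_2$. The norm $\|\cdot\|$ is the maximum norm on $\mathbb R^K$.

**Definition 1 (Stochastic Blockmodel, SBM [2]).** Fix $K\ge2$, a probability vector $\pi$ with positive entries, a symmetric matrix $B\in(0,1]^{K\times K}$ with distinct rows, and $\rho_0<1/2$. Let $1/n\le\rho\le\rho_0$ and $d=n\rho$. The labels $Y_1,\dots,Y_n$ are i.i.d. with law $\pi$. Given the labels, the entries $A_{uw}$, $u<w$, are independent Bernoulli variables with means $\rho B_{Y_uY_w}$.

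Thus $d$ is the scale of the degrees, and not the model dimension as in [1]. The positive constants $c,C$ depend only on $B,\pi,\rho_0$ and may change from line to line.

**Definition 2 (Classification Error).** A test vertex $v$ is drawn uniformly, independently of the graph, the labels and the contamination. A possibly randomized classifier $g$ sees the contaminated graph $\tilde A$, the vertex $v$, and every label except $Y_v$. Its error is $L_n(g)=\mathbb P(g\ne Y_v)$. It is *consistent* if $L_n(g)\to0$. The chance error is $L_{\rm ch}=1-\max_a\pi_a$.

This is the expected leave-one-out error, the criterion used in the experiments of [1].

### 2.2 Related Work

Consistency after spectral embedding is proved in [3], [4]. SRC originates in [5] and is studied on graphs in [1], [6].

In robust community detection, Liu and Moitra [7] and Ding et al. [8] obtain minimax rates when a small fraction of the vertices is corrupted. Hopkins et al. [9] obtain optimal accuracy at constant degree when a small fraction of the edges is corrupted. These results need no labels and are sharper than ours in the uncontaminated part of the error. They do not cover a single reversion on half of the vertices, which changes a constant fraction of all pairs.

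The closest result is due to Gajarský and Kráľ [10]. They recover a $D$-degenerate graph after $k$ reversions outside $4000D\,2^{6k}$ vertices, which is informative only for $k=O(\log n)$. For the narrower class of graphs with degrees below $D$, Lemma 1 reduces this to $240kD$. The relation between reversions and rank over $\mathbb F_2$ is developed in [11]. Robust principal component analysis [12] needs low real rank, and the finite-field approximation scheme of [13] takes time $n^{\mathrm{poly}(k/\epsilon)}$.

Several ideas below are borrowed. Solving a linear system on random coordinates goes back to Prange [14], and the bound on unspanned rows is a matroid sampling argument as in [15]. The masking step is a variant of Littlestone's elimination rule [16]. The hybrid argument is standard, and the pseudorandomness of noisy low-rank matrices appears in [17], [18]. The term $(n-k)^2/2$ behind Theorem 4 is the symmetric analogue of the capacity of the additive matrix channel [19]. In that setting the sender chooses a code, whereas here the graph is sent uncoded.

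## 3 Motivation

### 3.1 Contamination Procedures

A reversion on a set with indicator vector $s$ adds $ss^T$ to the adjacency matrix off the diagonal. If the indicators of $k$ sets form the columns of $U\in\mathbb F_2^{n\times k}$, then

$$\tilde A=A+UU^T+\Delta, \tag{1}$$

where $\Delta$ is the diagonal part of $UU^T$.

**Contamination I: Adversarial Reversions.** An adversary sees $A$ and all labels, and chooses $k$ sets, which may be empty. We write $L_n(g;k)$ for the supremum of $L_n(g)$ over adversaries.

**Contamination II: Random Reversions.** The $k$ sets are independent, uniformly random subsets of $[n]$. This repeats the procedure of [1] at rate $1/2$, with vertices selected independently.

Reversions on $S\cup\{w\}$ and on $S$, where $w\notin S$, toggle exactly the pairs between $w$ and $S$. Two reversions therefore rewire one vertex arbitrarily, and Contamination I includes the corruption of $\lfloor k/2\rfloor$ vertices.

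### 3.2 The Contamination Effect

Under Contamination II, the label of a vertex and its row of $U$ define a blockmodel with $2^kK$ blocks. Let $\tilde B$ be its probability matrix and $J$ an all-ones matrix. Over the reals, $J-2\tilde B$ is the Kronecker product of a Hadamard matrix of order $2^k$ with $J-2\rho B$. The model dimension is therefore at least $2^k-1$.

Over $\mathbb F_2$, the same contamination is a diagonal matrix plus a matrix of rank at most $k$. This suggests changing the field in which adjacency columns are represented.

## 4 The Binary Sparse Representation Classifier

### 4.1 The Algorithm

Let $M$ be an $n\times n$ binary matrix and $D$ a positive integer. A *sample* is a random set $R$ of rows that contains each row independently with probability $q=1/(20D)$. Column $w$ is *represented by* a set $T$ of columns *on* $R$ if $M_{R,w}=M_{R,T}\beta$ for some binary vector $\beta$. Put $N=\lceil600\ln n\rceil$.

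> **Algorithm 1: Repair.**
>
> **Input:** $M$ and $D$.
>
> 1. **Build a dictionary.** Start with $T=\emptyset$. For $w=1,\dots,n$, draw $N$ fresh samples. Add $w$ to $T$ if it fails to be represented by $T$ on more than $3N/20$ of them.
> 2. **Compute residuals.** Draw $N$ fresh samples. For each sample and each $w\notin T$, take any representation $\beta$ and form the full column $M_{\cdot,w}+M_{\cdot,T}\beta$. Use the zero column if there is no representation.
> 3. **Vote.** Let column $w$ of $\hat E$ be the entrywise majority of its $N$ residuals. Set the columns in $T$ to zero.

By Gaussian elimination, the running time is $O(n^4\log n)$. The errors that survive the repair lie in a small set of rows and columns. The rows are unknown, and the second algorithm uses the training labels to mask them.

> **Algorithm 2: Classification under reversions.**
>
> **Input:** $\tilde A$, the test vertex $v$, the other labels, and $D$.
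>
> 1. **Repair.** Run Algorithm 1 on $\tilde A$. Zero the diagonal of $\hat E$, and then zero every row with more than $D$ ones. Call the result $\hat A$.
> 2. **Estimate the class means.** Let $V_1$ be the first $n_1=\lfloor n/2\rfloor$ vertices of a random ordering and $V_2$ the rest. The ordering is uniform subject to $v\in V_2$. For $F\subseteq V_1$, define the profile $x_w(F)\in\mathbb R^K$ by
> $$x_w(F)_b=\#\{u\in V_1\setminus F:\ Y_u=b,\ \hat A_{uw}=1\}.$$
> Let $\hat\mu_a$ be the average of $x_w(\emptyset)$ over the vertices of class $a$ in $V_1$, or zero if there are none. Put $\hat\delta=\min_{a\ne a'}\|\hat\mu_a-\hat\mu_{a'}\|$.
> 3. **Mask.** Start with $F=\emptyset$, and visit in order the vertices $w\in V_2$ that precede $v$. If a coordinate of $x_w(F)-\hat\mu_{Y_w}$ exceeds $\hat\delta/4$, *flag* $w$ and add to $F$ every $u\in V_1$ with $\hat A_{uw}=1$.
> 4. **Classify.** Return a class $a$ that minimizes $\|x_v(F)-\hat\mu_a\|$.

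### 4.2 Consistency for SBM

The guarantee for the repair step assumes no randomness in its input.

**Lemma 1.** *Let $M=\Gamma+E$, where $\operatorname{rank}\Gamma\le k$ and every column of $E$ has at most $D$ ones. With probability at least $1-3n^{-2}$, Algorithm 1 gives $|T|\le20k$, and there is a set $Z$ with $|Z|\le220kD$ such that*

$$\hat E_{uw}=E_{uw}\qquad\text{for all }u\notin Z,\ w\notin T.$$

**Theorem 1.** *Under Definition 1, let $g$ be Algorithm 2 with $3d\le D\le6d$. There are constants $c,C$ such that, for $1\le k\le cn/d$,*

$$L_n(g;k)\le C\left(\frac kn+e^{-cd}\right).$$

*In particular, $g$ is consistent throughout this range when $d\to\infty$.*

We add three remarks. First, the order $kD$ in Lemma 1 cannot be improved. The empty graph and a union of $k$ disjoint cliques on $D$ vertices can both be turned into the empty graph by $k$ reversions. No output agrees with each of them outside fewer than $k(D-1)/2$ vertices.

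Second, the repair may leave of order $kd$ damaged vertices, but the reversions add only $O(k)$ classification mistakes to the bound. The masking step gains this factor of $d$.

Third, the rows of $B$ need only be distinct. There is no angle condition, and proportional rows are allowed.

## 5 Limits of Robust Vertex Classification

### 5.1 The Minimax Error

The rate of Theorem 1 is optimal up to its constants. Without a limit on running time, it extends to all $k$.

**Definition 3 (Sparsest Preimage).** Among graphs of maximum degree at most $D$ that can be turned into $\tilde A$ by at most $k$ reversions, let $\operatorname{SP}(k,D)$ be one with the fewest edges. If there is no such graph, let it be the empty graph.

**Theorem 2.** *Under Definition 1, for $2\le k\le n$,*

$$c\left(\frac kn+e^{-2d}\right)\le\inf_gL_n(g;k)\le C\left(\frac kn+e^{-cd}\right),$$

*where $g$ may depend on $k$ and the model parameters. Hence, in this range, consistency against adversarial reversions is possible if and only if $d\to\infty$ and $k=o(n)$.*

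### 5.2 The Computational Limit

The learning parity with noise problem $\operatorname{LPN}(n,k,\eta)$ asks one to distinguish $(X,Xs+z)$ from $(X,y)$. Here $X\in\mathbb F_2^{n\times k}$, $s\in\mathbb F_2^k$ and $y\in\mathbb F_2^n$ are uniform, $z$ has i.i.d. Bernoulli$(\eta)$ entries, and all four are independent.

**Assumption LPN.** For every $\gamma\in(0,1)$ and every polynomial $p$, no family of polynomial-size circuits solves $\operatorname{LPN}(p(k),k,k^{-\gamma})$ with non-negligible advantage.

This is the usual low-noise assumption, taken for every exponent below one. The case $\gamma=1/2$ underlies the cryptosystem of [17].

**Theorem 3.** *Under Definition 1, let $\eta\le\rho\min_{a,b}B_{ab}$. Suppose that $L_n(g)\le L_{\rm ch}-\zeta$ under $k$ random reversions, with $\zeta>0$. Then one call to $g$ and polynomial extra time solve $\operatorname{LPN}(n,k,\eta)$ with advantage at least $\zeta/n$.*

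*Consequently, let $\rho=n^{-\alpha}$ and $k\ge n^{\alpha+\epsilon}$ for fixed $\alpha\in(0,1)$ and $\epsilon>0$. Under Assumption LPN, every polynomial-time classifier has $\liminf L_n(g)\ge L_{\rm ch}$ under $k$ random reversions.*

Since $n/d=n^\alpha$, this matches the exponent of Theorem 1. For $n^{\alpha+\epsilon}\le k=o(n)$, consistent classification is possible by Theorem 2, yet under the assumption no efficient classifier beats chance.

### 5.3 The Sharp Threshold for Random Reversions

Let $\tau=\mathbb E|A|$ and

$$m_*=\sqrt{2\tau\log_2(1/\rho)}.$$

When $\rho\to0$, we have $m_*\sim\sqrt{n\bar d\log_2(n/\bar d)}=o(n)$, where $\bar d=2\tau/n$.

**Theorem 4.** *Under Definition 1 with $\rho\to0$, apply $k$ random reversions. Fix $\epsilon\in(0,1)$ and let $D=\lceil6(d+\log_2n)\rceil$.*

*(a) If $k\le n-(1+\epsilon)m_*$, then $\operatorname{SP}(k,D)=A$ with probability tending to one. Hence the optimal error differs from that of the uncontaminated graph by $o(1)$.*

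*(b) If $k\ge n-(1-\epsilon)m_*$, then $(Y,\tilde A)$ is within $o(1)$ in total variation of $Y$ paired with an independent, uniformly random graph. Hence every classifier has $\liminf L_n(g)\ge L_{\rm ch}$.*

The theorem includes graphs of bounded mean degree. It expresses a balance of information: the reversions leave about $(n-k)^2/2$ bits intact, and the graph has entropy about $m_*^2/2$.

## 6 Discussion

Linkage reversions make the model dimension grow exponentially, but this growth does not measure the difficulty of classification. The relevant quantity is the rank over $\mathbb F_2$. At density $n^{-\alpha}$, and under Assumption LPN, efficient classification ends near $n/d$ reversions. Statistical consistency lasts for any $o(n)$ adversarial reversions, and for almost $n$ random ones.

Several questions remain. We have not found the best constants in Theorems 1 and 2, including the one in the exponent. Theorem 1 is vacuous at large constant density. Theorem 4 is proved only for vanishing density and rate $1/2$. We also do not treat reversions interleaved with the occlusions of [1], and we report no numerical experiments.

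## 7 Appendix

### 7.1 Proof of Lemma 1

*The dictionary.* Let $p_w(T)$ be the probability that $w$ is not represented by $T$ on a sample. By Hoeffding's inequality, all $n$ empirical frequencies in Step 1 are within $1/20$ of their conditional means, except with probability $2n^{-2}$. Assume this holds.

Every added column then has $p_w(T)\ge1/10$ when it is added. Every other column has $p_w(T)\le1/5$ for the final $T$, because $p_w$ decreases as $T$ grows.

Put $\Phi(T)=\mathbb E\operatorname{rank}M_{R,T}$, where the expectation is over a sample $R$. Adding $w$ increases $\Phi$ by exactly $p_w(T)$. Also, $\operatorname{rank}M_{R,T}$ is at most $k$ plus the number of ones in $E_{R,T}$. Hence

$$|T|/10\le\Phi(T)\le k+qD|T|=k+|T|/20,$$

which gives $|T|\le20k$.

*The exceptional rows.* Fix the final $T$. Let $Z_0$ be the set of nonzero rows of $E_{\cdot,T}$, so that $|Z_0|\le20kD$. For a sample $R$ put $R'=R\setminus Z_0$. For $u\notin Z_0$, let $\theta_u$ be the probability that row $u$ of $\Gamma$ is outside the span of the rows of $\Gamma$ indexed by $R'$.

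Call $u$ *essential* if $u\in R'$ and its row of $\Gamma$ is outside the span of those indexed by $R'\setminus\{u\}$. The event $u\in R'$ is independent of $R'\setminus\{u\}$, so $u$ is essential with probability at least $q\theta_u$. Essential rows are linearly independent, so there are at most $k$ of them. Thus $\sum_u\theta_u\le k/q$, and the set

$$Z=Z_0\cup\{u\notin Z_0:\theta_u>1/10\}$$

has size at most $220kD$.

*The vote.* Fix $u\notin Z$ and $w\notin T$. With probability at least $1-\frac15-\frac1{20}-\frac1{10}=\frac{13}{20}$, a sample has the following three properties:

- column $w$ is represented by $T$;
- $E_{R,w}=0$;
- row $u$ of $\Gamma$ is spanned by the rows indexed by $R'$.

Write the residual as $Mz$, where $z_w=1$, $z_T=\beta$, and $z$ vanishes elsewhere. For $i\in R'$ we have $(Mz)_i=0$ and $(Ez)_i=0$, hence $(\Gamma z)_i=0$. The third property now gives $(\Gamma z)_u=0$. Since $u\notin Z_0$,

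$$(Mz)_u=(Ez)_u=E_{uw}.$$

By Hoeffding's inequality the majority is wrong with probability at most $n^{-27}$. A union bound over $(u,w)$ completes the proof. ∎

### 7.2 Preliminaries for Theorems 1 and 2

For the upper bounds we may assume that $d$, and hence $n$, exceeds a large constant, since otherwise we can enlarge $C$.

The ordering and the test vertex can be generated by choosing a uniform ordering and then a uniform $v\in V_2$. Both are independent of the graph, the labels, the contamination and the repair. Fix the ordering, and run Steps 3 and 4 through all of $V_2$, classifying each vertex just before its label is used. Then $L_n(g)$ is the expected fraction of mistakes in $V_2$.

*High degrees.* For $D\ge3d$, let $H$ be the set of vertices of degree at least $D$ in $A$, and let $h$ be the sum of their degrees. Let $A^-$ be $A$ with the vertices of $H$ isolated. By Section 3.1, $\tilde A$ arises from $A^-$ by at most $k+2|H|$ reversions. Degrees are stochastically dominated by $\operatorname{Bin}(n,\rho)$, so

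$$\mathbb Eh\le nd\,\mathbb P\big(\operatorname{Bin}(n-1,\rho)\ge D-1\big)\le Cne^{-cd}. \tag{2}$$

*Clean profiles.* Let $y_w$ be the profile computed from $A$ with $F=\emptyset$. Define

$$\mu_a=(n_1\rho\pi_bB_{ab})_{b\in[K]},\qquad \delta=\min_{a\ne a'}\|\mu_a-\mu_{a'}\|\ge cd.$$

Call $w\in V_2$ *typical* if $\|y_w-\mu_{Y_w}\|\le\delta/50$, and let $n_{\rm at}$ count the other vertices of $V_2$. Given $Y_w$, each coordinate of $y_w$ is binomial, and the mean vector is $\mu_{Y_w}$. Chernoff's bound gives

$$\mathbb En_{\rm at}\le Cne^{-cd}. \tag{3}$$

Let $\mathcal G$ be the event that every class $a$ has at least $\pi_an_1/2$ members in $V_1$, and that the average of $y_w$ over these members is within $\delta/100$ of $\mu_a$. Chernoff's bound for the class sizes, and then for the edge counts between classes, gives $\mathbb P(\mathcal G^c)\le Ce^{-cd}$.

Let $\xi$ be the number of entries in which $\hat A$ and $A$ differ. On $\mathcal G$, these entries move the average for class $a$ by at most $2\xi/(\pi_an_1)$. So there is $c_1>0$ such that, on $\mathcal G\cap\{\xi\le c_1nd\}$,

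$$\max_a\|\hat\mu_a-\mu_a\|\le0.02\,\delta,\qquad\hat\delta\ge0.96\,\delta. \tag{4}$$

**Lemma 2.** *Let $0<\sigma\le1$ and $\sigma d\ge40$. With probability at least $1-2e^{-\sigma d}$, the following holds for every $F\subseteq V_1$ with $|F|\le(\sigma/e)^2n$: at most $8|F|/(\sigma d)$ vertices of $V_2$ have $\sigma d$ or more $A$-neighbors in $F$.*

*Proof.* Condition on the labels. Only sizes $f=|F|\ge\sigma d$ matter. Put $\phi=f/n\le1/e$ and $t=\lceil8f/(\sigma d)\rceil$. A vertex of $V_2$ has at least $\sigma d$ neighbors in a fixed $F$ with probability at most $(e\phi/\sigma)^{\sigma d}\le\phi^{\sigma d/2}$, independently of the other vertices of $V_2$. Moreover,

$$\binom nf\le\phi^{-2f}\le\phi^{-\sigma dt/4},\qquad\binom nt\le(\sigma d/\phi)^t\le\phi^{-\sigma dt/8}.$$

The probability that some $F$ of size $f$ has $t$ such vertices is therefore at most $\phi^{\sigma dt/8}\le e^{-f}$. Sum over $f\ge\sigma d$. ∎

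**Lemma 3.** *For integers $1\le b\le n$ and $r\ge0$, put $\Lambda(b)=2b\log_2(en/b)$. At most $2^{r\Lambda(b)}$ symmetric binary $n\times n$ matrices have rank at most $r$ and at most $b$ ones per row.*

*Proof.* Let $S$ be such a matrix. Choose $\min(r,n)$ rows that span its row space, and let $I$ index a basis among them. Write $S=XS_{I,\cdot}$. Then $S_{\cdot,I}=XS_{I,I}$ has rank $|I|$ by symmetry. So $S_{I,I}$ is invertible, and

$$S=S_{I,\cdot}^T\,S_{I,I}^{-1}\,S_{I,\cdot}.$$

The chosen rows and their indices therefore determine $S$. Each row with its index can be specified in at most $n(en/b)^b\le2^{\Lambda(b)}$ ways. ∎

### 7.3 Proof of Theorem 1

Put $\kappa=kD+2h$, so that $\kappa\ge(k+2|H|)D$. By (1), we have $\tilde A=\Gamma+E$, where $\operatorname{rank}\Gamma\le\kappa/D$ and $E$ is $A^-$ plus a diagonal matrix. Every column of $E$ has at most $D$ ones. When Lemma 1 succeeds,

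$$|T|\le20\kappa/D,\qquad|Z|\le220\kappa.$$

A row outside $Z$ has fewer than $D$ ones after the diagonal is zeroed, so Step 1 keeps it. Consequently

$$\hat A_{uw}=A^-_{uw}\,\mathbf 1\{w\notin T\}\qquad\text{for all }u\notin Z. \tag{5}$$

All rows of $\hat A$ and $A^-$ have at most $D$ ones. Hence $\xi\le2D|Z|+D|T|+2h\le461\kappa D$.

Fix a constant $\sigma\in(0,1]$ with $\sigma d\le0.44\delta$, and a sufficiently small constant $c_2$. We work on the event that Lemmas 1 and 2 succeed, $\mathcal G$ holds, and

$$\kappa+d\,n_{\rm at}\le c_2n.$$

If $k\le c_2n/(12d)$, then (2), (3) and Markov's inequality show that this event fails with probability at most $3n^{-2}+Ce^{-cd}$. For small $c_2$, it implies (4).

*Flagged vertices.* Let $w$ be typical and flagged. By (4), some coordinate $b$ satisfies

$$x_w(F)_b>(y_w)_b+0.24\delta-0.04\delta=(y_w)_b+\delta/5.$$

By (5), rows outside $Z$ contribute at most $(y_w)_b$ to the left side. So flagging $w$ adds at least $\delta/5$ new elements of $Z$ to $F$. It follows that at most $5|Z|/\delta$ typical vertices are flagged.

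Again by (5), each flagged vertex adds at most $D$ elements outside $Z$ to $F$. Let $F^*$ be the union of the final $F$ with $(Z\cup H)\cap V_1$. Then

$$|F^*|\le|Z|+|H|+D\big(5|Z|/\delta+n_{\rm at}\big)\le C(\kappa+d\,n_{\rm at}).$$

For small $c_2$, Lemma 2 applies to $F^*$.

*Other mistakes.* Let $w\notin T\cup H$ be typical, unflagged and misclassified. Then $\|x_w(F)-\hat\mu_{Y_w}\|\ge\hat\delta/2$. Since $w$ is unflagged, this deviation is downward. By (4), some coordinate satisfies

$$x_w(F)_b\le(y_w)_b-0.44\delta.$$

By (5), every $A$-neighbor of $w$ in $V_1\setminus F^*$ is counted in $x_w(F)$. So $w$ has at least $\sigma d$ neighbors in $F^*$, and Lemma 2 bounds the number of such $w$.

In total, the number of mistakes is at most

$$n_{\rm at}+|T|+|H|+\frac{5|Z|}\delta+\frac{8|F^*|}{\sigma d}\le C\left(\frac\kappa d+n_{\rm at}\right).$$

By (2) and (3), the right side has mean at most $C(k+ne^{-cd})$. Divide by $|V_2|\ge n/2$ and add the failure probability. Since $k\ge1$, the term $3n^{-2}$ is absorbed. ∎

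### 7.4 Proof of Theorem 2

*Lower bound.* The adversary can isolate the first $\lfloor k/2\rfloor$ vertices. If $v$ is one of them, then $Y_v$ is independent of everything the classifier sees. The error is thus at least $L_{\rm ch}k/(3n)$.

The adversary can also do nothing. Condition on $v$, the other labels, and the edges not incident to $v$. For each $a$, the probability that $Y_v=a$ and $v$ is isolated is at least $\pi_a(1-\rho)^n\ge\pi_ae^{-2d}$. These $K$ events give the same observation, so the error is at least $L_{\rm ch}e^{-2d}$.

*Upper bound.* Let $D=\lceil3d\rceil$. By (2) and Markov's inequality, there is $c_0>0$ such that $h\le ne^{-c_0d}$ except with probability $Ce^{-cd}$. Assume this holds, and put $k'=k+2\lfloor ne^{-c_0d}\rfloor$. The classifier takes $\hat A=\operatorname{SP}(k',D)$ and applies Steps 2 and 4 of Algorithm 2 with $F=\emptyset$.

The graph $A^-$ is a candidate in Definition 3, so $|\hat A|\le|A^-|$. Hence at least half of the edges of $X=\hat A+A^-$ are edges of $A$.

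By (1), $X$ is the off-diagonal part of a symmetric matrix of rank at most $2k'$ with at most $b=\min(2D+1,n)$ ones per row. By Lemma 3, it lies in a fixed family of at most $2^{2k'\Lambda}$ graphs, where

$$2d\le\Lambda=\Lambda(b)\le18d\log_2(e/\rho).$$

Put $\psi=-\log_2(4\rho(1-\rho))>0$. By Chernoff's bound, at least half of $x$ given pairs are edges of $A$ with probability at most $2^{-\psi x/2}$. A union bound over the family shows that, except with probability $2^{-k'\Lambda}\le2^{-2d}$,

$$|X|\le6k'\Lambda/\psi\le Ck'd.$$

The last step holds because $\log_2(e/\rho)/\psi$ is bounded on $(0,\rho_0]$. Therefore

$$\xi\le2|X|+2h\le Cnd\,(k/n+e^{-c_0d}).$$

If the right side exceeds $c_1nd$, the claimed error bound is trivial. Otherwise (4) holds on $\mathcal G$, and every typical misclassified vertex has at least $0.44\delta$ wrong entries in its column. There are then at most $n_{\rm at}+\xi/(0.44\delta)$ mistakes, and (3) finishes the proof. ∎

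### 7.5 Proof of Theorem 3

Let $u_i$ be row $i$ of $U$, so that $\tilde A_{ij}=A_{ij}+\langle u_i,u_j\rangle$ for $i\ne j$. Let $\mathcal H_t$ be the law of $(Y,\tilde A)$ after every pair not contained in $[t]$ is replaced by an independent fair bit. The classifier is correct with probability at least $\max_a\pi_a+\zeta$ under $\mathcal H_n$, and at most $\max_a\pi_a$ under $\mathcal H_1$.

Given an LPN challenge $(X,y)$, draw the labels $Y$ and a uniform $t\in\{2,\dots,n\}$. Take the first $t-1$ rows of $X$ as $u_1,\dots,u_{t-1}$, and use them to generate the contaminated graph on $[t-1]$. For $i<t$, give the pair $\{i,t\}$ the value $y_i+z_i'$, where the $z_i'$ are independent Bernoulli variables with means

$$\frac{\rho B_{Y_iY_t}-\eta}{1-2\eta}.$$

Fill the remaining pairs with fair bits. Accept if $g$ classifies a uniformly random test vertex correctly.

If $y=Xs+z$, then $z_i+z_i'$ has mean $\rho B_{Y_iY_t}$, and the data have law $\mathcal H_t$ with $u_t=s$. If $y$ is uniform, they have law $\mathcal H_{t-1}$. The average over $t$ telescopes and gives advantage at least $\zeta/(n-1)$.

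For the second statement, the case $k>n$ follows from Theorem 4(b). Otherwise put $k_0=\lceil n^{\alpha+\epsilon}\rceil$. A classifier for $k$ random reversions yields one for $k_0$, by first applying $k-k_0$ further random reversions. Choose $\gamma$ with $\alpha/(\alpha+\epsilon)<\gamma<1$. For large $n$,

$$k_0^{-\gamma}\le\rho\min_{a,b}B_{ab},\qquad n\le k_0^{1/\alpha}.$$

Beating chance by a constant for infinitely many $n$ would therefore contradict Assumption LPN. The biased coins can be simulated with exponentially small error, which does not affect this conclusion. ∎

### 7.6 A Rank Estimate

**Lemma 4.** *Let $U$ be uniform in $\mathbb F_2^{n\times k}$, with $m=n-k\ge1$. Let $S$ be a fixed symmetric matrix of rank $r\ge1$, and put $s=\min(m,r/2)$. Then*

$$\mathbb P\big(\operatorname{rank}U=k,\ \operatorname{rank}(UU^T+S)\le k\big)\le2^{-s(m-s/2-10)}.$$

*Proof.* Suppose the event holds. The space $\mathcal K=\ker U^T$ has dimension $m$. Put $W_0=\mathcal K\cap\ker S$ and $j=m-\dim W_0$. Choose an $m$-dimensional space $W$ with

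$$W_0\subseteq W\subseteq\ker(UU^T+S).$$

For $w\in W$ we have $Sw=UU^Tw$. Since $U$ is injective, $W\cap\ker S=W\cap\mathcal K=W_0$.

Also $x^TSw=0$ for all $x\in\mathcal K$ and $w\in W$. The form $S$ is nondegenerate on the $r$-dimensional space $\mathbb F_2^n/\ker S$. There the images of $\mathcal K$ and $W$ are orthogonal, and both have dimension $j$. Hence $2j\le r$, and so $j\le s$.

For each possible pair $W_0\subseteq W$, fix in advance an $n\times j$ matrix $W_1$ whose columns span a complement of $W_0$ in $W$. The matrix $G=U^TW_1$ has independent columns and satisfies

$$UG=SW_1,\qquad G^TG=W_1^TSW_1.$$

We take a union bound over the triples $(W_0,W,G)$. An $a$-dimensional binary space has at most $4\cdot2^{i(a-i)}$ subspaces of dimension $i$. For a given $j$, the numbers of choices are therefore bounded as follows.

- There are at most $4\cdot2^{(m-j)(k-r+j)}$ choices of $W_0\subseteq\ker S$.
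- There are at most $4\cdot2^{jk}$ choices of $W\supseteq W_0$.
- There are at most $2^{jk-j(j-1)/2}$ choices of $G$, since its $i$th column satisfies $i-1$ independent linear equations.

A triple prescribes $U^T$ on $W$, an event of probability $2^{-km}$. Let the $k$ columns of $W_2$ span a complement of $W$. The matrix $W_2^TU$ is uniform and independent of that event. It satisfies $(W_2^TU)G=W_2^TSW_1$ with probability $2^{-kj}$.

Multiplying these bounds, the probability in the lemma is at most

$$16\sum_{0\le j\le s}2^{j/2-\varphi(j)},\qquad\varphi(j)=(m-j)(r-j)+j^2/2.$$

On $[0,s]$ we have $\varphi'(j)=3j-m-r\le0$, and $\varphi(s)=ms-s^2/2$. Finally, $16(s+1)2^{s/2}\le2^{10s}$ for $s\ge1/2$. ∎

### 7.7 Proof of Theorem 4

Chernoff's bound shows that $A$ has maximum degree at most $D$ with probability tending to one, and that $|A|/\tau\to1$ in probability. Put $m=n-k$ and $\Lambda=\Lambda(2D+1)$. We have

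$$m_*^2\asymp nd\log(1/\rho),\qquad\Lambda=O\big((d+\log n)\log(1/\rho)\big).$$

Since $1/n\le\rho\to0$, it follows that

$$\Lambda=o(m_*),\qquad n=o(m_*^2). \tag{6}$$

#### 7.7.1 Part (a)

Fix $A$ with maximum degree at most $D$ and $|A|\le(1+\epsilon)\tau$. Let $\mathcal S$ consist of the nonzero matrices $A+A'+\Delta'$, where $\Delta'$ is diagonal and $A'$ is a graph with maximum degree at most $D$ and $|A'|\le|A|$. This family does not depend on $U$. Counting edge sets and diagonals, and using $m\ge(1+\epsilon)m_*$, gives

$$\log_2|\mathcal S|\le n+(1+\epsilon)\tau\big(\log_2(1/\rho)+O(1)\big)\le\frac{1+o(1)}{1+\epsilon}\cdot\frac{m^2}2. \tag{7}$$

If $\operatorname{SP}(k,D)\ne A$, then by (1) some $S\in\mathcal S$ satisfies $\operatorname{rank}(UU^T+S)\le k$. Also $\mathbb P(\operatorname{rank}U<k)\le2^{-m}$. We apply Lemma 4, counting the members of $\mathcal S$ of rank $r<2m$ by Lemma 3 and the rest by (7). The failure probability is at most

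$$2^{-m}+\sum_{1\le r<2m}2^{r(\Lambda-m/4+5)}+|\mathcal S|\,2^{-m^2/2+10m}.$$

This tends to zero by (6) and (7).

Any classifier for the clean graph can now be applied to $\operatorname{SP}(k,D)$. Conversely, random reversions can be simulated from the clean graph. The two optimal errors therefore differ by $o(1)$. ∎

#### 7.7.2 Part (b)

A random reversion preserves the uniform law on graphs and cannot increase total variation. We may thus assume $m=\lfloor(1-\epsilon)m_*\rfloor$.

Let $\mathcal T$ be the set of graphs with maximum degree at most $D$ and at least $(1-\epsilon)\tau$ edges. Then $\mathbb P(A\in\mathcal T\mid Y)\to1$ in probability. Fix labels for which this probability is at least $1/2$, and let $\nu$ be the law of $A$ given these labels and $A\in\mathcal T$. Every atom of $\nu$ has mass at most

$$2\rho^{(1-\epsilon)\tau}=2^{1-(1-\epsilon)m_*^2/2}. \tag{8}$$

It suffices to show that, for $A\sim\nu$, the chi-square divergence $\chi^2$ of $\tilde A$ from the uniform law tends to zero, uniformly over such labels.

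*Fourier expansion.* For graphs $W$ and $X$, put $e_W(X)=(-1)^{\sum_{i<l}W_{il}X_{il}}$. Let $\hat\nu(W)=\mathbb E_{A\sim\nu}\,e_W(A)$. One random reversion multiplies this coefficient by

$$\omega(W)=\mathbb E_x(-1)^{Q(x)},\qquad Q(x)=\sum_{i<l}W_{il}x_ix_l,$$

where $x$ is uniform in $\mathbb F_2^n$. Since $Q(x+z)=Q(x)+Q(z)+x^TWz$,

$$\omega(W)^2=\mathbb E_z\big[(-1)^{Q(z)}\mathbf 1\{Wz=0\}\big]\le2^{-\operatorname{rank}W}.$$

Parseval's identity now gives

$$\chi^2\le\sum_{W\ne0}2^{-k\operatorname{rank}W}\,\hat\nu(W)^2. \tag{9}$$

*Summing over one rank.* We use standard facts about alternating forms [20]. A symmetric hollow binary matrix $W$ has even rank $2j$, and equals $FG^T+GF^T$ for some $F,G\in\mathbb F_2^{n\times j}$. The symplectic group acts freely on these pairs $(F,G)$, so their number is at least its order,

$$2^{j^2}\prod_{i=1}^j(4^i-1)\ge2^{2j^2}.$$

For any $F,G$ and any graph $X$, we have $e_{FG^T+GF^T}(X)=(-1)^{\operatorname{tr}(F^TXG)}$. The average of this sign over uniform $F,G$ is $2^{-j\operatorname{rank}X}$.

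Let $A,A'$ be independent with law $\nu$, and let $R=\operatorname{rank}(A+A')$. Then $\hat\nu(W)^2=\mathbb E\,e_W(A+A')$. These terms are nonnegative, so we may enlarge the sum to all pairs $(F,G)$:

$$\sum_{\operatorname{rank}W=2j}\hat\nu(W)^2\le2^{-2j^2}\sum_{F,G}\hat\nu(FG^T+GF^T)^2=2^{2jn-2j^2}\,\mathbb E\,2^{-jR}.$$

Substitute this into (9), split according to whether $R>3m$, and use $2jm-2j^2\le m^2/2$. We obtain

$$\chi^2\le\sum_{1\le j\le n/2}2^{2jm-2j^2}\,\mathbb E\,2^{-jR}\le\sum_{j\ge1}2^{-jm}+n\,2^{m^2/2}\,\mathbb P(R\le3m).$$

*The probability of low rank.* The matrix $A+A'$ has at most $2D$ ones per row. Given $A$, Lemma 3 leaves at most $2^{3m\Lambda}$ values of $A'$ with $R\le3m$. By (6) and (8),

$$\mathbb P(R\le3m)\le2^{-(1-\epsilon-o(1))m_*^2/2}.$$

Since $m^2\le(1-\epsilon)^2m_*^2$, we conclude that

$$\chi^2\le2^{1-m}+2^{-(\epsilon(1-\epsilon)-o(1))m_*^2/2}\longrightarrow0.$$

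This proves the statement on total variation. When the graph is independent of the labels, $Y_v$ is independent of everything the classifier sees, and the error is at least $L_{\rm ch}$. ∎
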